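\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\de}{\mathrm{d}}
\DeclareMathOperator{\per}{Per}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dive}{div}

\title[Optimal anisotropies for the Cheeger constant]{Optimal anisotropies for the Cheeger constant: an elementary approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Parini and Saracco proved that the anisotropic Cheeger constant of a bounded, convex planar set attains its minimum among norms whose unit ball has prescribed area. For the disc, they showed that the Euclidean norm is not optimal and that the square is the best regular polygon. We give short proofs of these results, which use neither the structure theory of Cheeger sets nor numerical computations. The same proofs yield existence for every bounded open set in every dimension and, for the disc, strict monotonicity in the number of sides.
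\end{abstract}

\maketitle

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge2$, be non-empty, open and bounded. The \emph{Cheeger problem} asks how small the ratio of perimeter to volume can be for a subset of $\Omega$. The answer depends on the norm used to measure the perimeter, and this dependence is our subject.

Denote by $\K_N$ the family of non-empty, bounded, open, convex sets $K\subset\R^N$ with $K=-K$. Each of them has a \emph{polar norm} and a \emph{polar set},
\[
\Phi_K^\circ(x):=\sup_{y\in K}x\cdot y,\qquad K^\circ:=\{\Phi_K^\circ<1\},
\]
and every norm on $\R^N$ arises in this way. For a set $E$ of finite perimeter, with reduced boundary $\partial^*E$ and outer normal $\nu_E$, let
\[
\per_K(E):=\int_{\partial^*E}\Phi_K^\circ(\nu_E)\,\de\calH^{N-1}.
\]
The \emph{$K$-Cheeger constant} of $\Omega$ is the infimum over such sets
\begin{equation}\label{eq:h}
h_K(\Omega):=\inf\left\{\frac{\per_K(E)}{|E|}\,:\,E\subset\Omega,\ |E|>0\right\}.
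\end{equation}
Minimizing it over $K$ with $|K^\circ|$ prescribed is the same as minimizing
\[
\J_\Omega[K]:=h_K(\Omega)\,|K^\circ|^{\frac1N},
\]
which does not change when $K$ is dilated.

This problem was introduced by Parini and Saracco~\cite{PS23}. For $N=2$ and $\Omega$ convex, they proved that $\J_\Omega$ has a minimizer and is unbounded from above. Their proof rests on the description of the Cheeger sets of planar convex domains due to Kawohl and Novaga~\cite[Thm.~5.1]{KN08}. It also uses the Mahler, Blaschke--Santal\'o and Wulff inequalities, and a semicontinuity result for varying anisotropies~\cite{Neu16}. When $\Omega$ is the unit disc $B$, they proved that $K=B$ is not a minimizer and that the square is the best of the regular polygons $P_n\in\K_2$, $n=4,6,8,\dots$. Here they use~\cite{KN08} and the Wulff inequality again, and solve a transcendental equation numerically for $n=4,6,8,10$.

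We prove all of these statements without those tools. In Section~\ref{sec:main} we show that $\J_\Omega[K]$ controls the ratio of the circumradius of $K$ to its inradius, by applying the divergence theorem to one linear vector field. Existence then follows from the Arzel\`a--Ascoli theorem, and no Cheeger set appears. The argument works for all $N$ and $\Omega$, which answers the first question in~\cite[Sect.~5]{PS23}. In Section~\ref{sec:example} we compute $h_{P_n}(B)$ by comparing a sector with a half-strip of equal area. A single differential inequality then gives
\[
\J_B[P_4]<\J_B[P_6]<\J_B[P_8]<\dots<\J_B[B].
\]
This contains both results of~\cite{PS23} on the disc, as well as the monotonicity conjectured in~\cite[Sect.~4.2]{PS23}.

Several ingredients are borrowed. Bounding a Cheeger constant by a test vector field is classical, see~\cite{Gri06}. Our field expresses a Poincar\'e inequality in one direction; such inequalities are used in~\cite{HJM21,FHM24}, and we refer to~\cite{FHM24,BFH26} for the optimization of eigenvalues over norms with prescribed maximum on the sphere. Obtaining compactness from a bound on the circumradius and a bound on the polar volume is the usual scheme for Petty's geominimal surface area~\cite{Pet74} and its variants~\cite{LYZ18}. Inequality~\eqref{eq:per} below is a form of Cauchy's perimeter formula, see~\cite{Sch14}. Finally, the value of $h_{P_n}(B)$ and the set attaining it were found in~\cite{PS23}; there our contribution is the direct proof.

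\section{Preliminary results}

We write $B$ for the Euclidean unit ball of $\R^N$ and $\omega_N$ for its volume. From geometric measure theory we need the divergence theorem, $\int_E\dive X=\int_{\partial^*E}X\cdot\nu_E\,\de\calH^{N-1}$ for $X$ smooth and $E$ bounded of finite perimeter, together with Sard's theorem and the area and coarea formulas for smooth maps; see~\cite{Mag12}. The next two facts are standard, and we include their proofs.

\subsection{Continuity with respect to the anisotropy}

\begin{prop}\label{prop:cont}
If $K_i,K\in\K_N$ and $\Phi^\circ_{K_i}\to\Phi^\circ_K$ uniformly on $\Sph^{N-1}$, then $\J_\Omega[K_i]\to\J_\Omega[K]$.
\end{prop}

\begin{proof}
There are $\lambda_i\to1$ with $\lambda_i^{-1}\Phi^\circ_K\le\Phi^\circ_{K_i}\le\lambda_i\Phi^\circ_K$. By the definitions, both $h_{K_i}(\Omega)/h_K(\Omega)$ and $(|K_i^\circ|/|K^\circ|)^{1/N}$ lie between $\lambda_i^{-1}$ and $\lambda_i$.
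\end{proof}

\subsection{Connected competitors}
This reduction is used only in Section~\ref{sec:example}.

\begin{prop}\label{prop:conn}
For $\Omega=B$, the infimum in~\eqref{eq:h} can be restricted to smooth, connected, open sets.
\end{prop}

\begin{proof}
Let $c$ be the restricted infimum. Summing over components, we have $c|F|\le\per_K(F)$ for every smooth open $F\Subset B$. Given $E\subset B$ of finite perimeter and $0<\lambda<1$, let $v\in C_c^\infty(B)$ be a mollification of $\chi_{\lambda E}$. Almost every set $\{v>s\}$ is smooth by Sard's theorem, so the coarea formula and Jensen's inequality give
\[
c|\lambda E|=c\int v\le\int_0^1\per_K(\{v>s\})\,\de s=\int\Phi_K^\circ(\nabla v)\le\per_K(\lambda E).
\]
Letting $\lambda\to1$, we get $c|E|\le\per_K(E)$.
\end{proof}

\section{Main results}\label{sec:main}

In this section $\Omega\subset\R^N$ is any non-empty, bounded, open set, and $d>0$ is such that $\Omega\subset dB$. The inradius and the circumradius of $K\in\K_N$ are
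\[
r_K=\min_{\Sph^{N-1}}\Phi_K^\circ,\qquad R_K=\max_{\Sph^{N-1}}\Phi_K^\circ=\sup_{y\in K}|y|.
\]

\begin{prop}\label{prop:coercive}
For every $K\in\K_N$,
\begin{equation}\label{eq:coercive}
\J_\Omega[K]^N\ge\frac{2\omega_{N-1}}{Nd^N}\,\frac{R_K}{r_K}.
\end{equation}
\end{prop}

\begin{proof}
Fix $y\in K\setminus\{0\}$ and let $X(x):=\frac{x\cdot y}{d|y|}\,y$. For $|x|\le d$, the point $X(x)$ lies on the segment $[-y,y]\subset K$. Hence every $E\subset\Omega$ of finite perimeter satisfies
\[
\per_K(E)\ge\int_{\partial^*E}X\cdot\nu_E\,\de\calH^{N-1}=\int_E\dive X=\frac{|y|}{d}\,|E|,
\]
and so $h_K(\Omega)\ge R_K/d$.

The closure of $K^\circ$ is convex, and contains the ball $R_K^{-1}B$ and two points $\pm z$ with $|z|=r_K^{-1}$. It therefore contains the double cone with vertices $\pm z$ over $R_K^{-1}B\cap z^\perp$. Thus $|K^\circ|\ge\frac2N\omega_{N-1}R_K^{1-N}r_K^{-1}$, and the two bounds give~\eqref{eq:coercive}.
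\end{proof}

\begin{cor}
If $K_i\in\K_N$ have equal volumes and $\diam(K_i)\to+\infty$, then $\J_\Omega[K_i]\to+\infty$. In particular, $\sup_{\K_N}\J_\Omega=+\infty$.
\end{cor}

\begin{proof}
The volume bounds $r_{K_i}$ from above, while $R_{K_i}\to+\infty$.
\end{proof}

\begin{thm}\label{thm:existence}
The functional $\J_\Omega$ attains its minimum on $\K_N$.
\end{thm}

\begin{proof}
Take a minimizing sequence $K_i$, dilated so that $R_{K_i}=1$. The norms $\Phi^\circ_{K_i}$ are then $1$-Lipschitz, and by~\eqref{eq:coercive} they are bounded from below on $\Sph^{N-1}$ by a common positive constant. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly on $\Sph^{N-1}$ to a norm, which is $\Phi^\circ_K$ for some $K\in\K_N$. By Proposition~\ref{prop:cont}, $K$ is a minimizer.
\end{proof}

\section{Example: the disc}\label{sec:example}

Now let $N=2$ and $\Omega=B$. For even $n\ge4$, let $P_n\in\K_2$ be a regular $n$-gon inscribed in the unit circle. Its size and orientation do not affect $\J_B[P_n]$.

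For $\alpha\in(0,\pi/2)$, define $m=m(\alpha)\in(0,1)$ and $\tau=\tau(\alpha)$ by
\begin{equation}\label{eq:m}
2\int_0^m\sqrt{1-y^2}\,\de y=\alpha,\qquad\tau:=\sqrt{1-m^2}.
\end{equation}
This means that the sector and the half-strip
\[
S:=\{x\in B:|x_2|<x_1\tan\alpha\},\qquad\Sigma:=\{x\in B:x_1>0,\ |x_2|<m\}
\]
have the same area $\alpha$, see Figure~\ref{fig}. In particular $m<\sin\alpha$, since otherwise $\Sigma$ would contain $S$ and have larger area.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=3]
\fill[gray!35] (-23.83:1) arc (-23.83:23.83:1) -- cycle;
\draw (0,0) -- (-45:1) arc (-45:45:1) -- cycle;
\draw[dashed] (0,-0.404) rectangle (0.915,0.404);
\node at (0.69,0.53) {$S$};
\node at (0.11,0.29) {$\Sigma$};
\node[left] at (0,0.404) {$m$};
\node[left] at (0,-0.404) {$-m$};
\node[left] at (0.915,0) {$x_1=\tau$};
\node[right] at (1,0) {$D$};
\end{tikzpicture}
\caption{The sector $S$ and the half-strip $\Sigma$ have equal areas and share the cap $D$.}\label{fig}
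\end{figure}

\subsection{The Cheeger constant}

The following formula is equivalent to \cite[(4.7)--(4.8)]{PS23}.

\begin{prop}\label{prop:formula}
If $\alpha=\pi/n$, then $h_{P_n}(B)=\dfrac{\sin\alpha}{m}$.
\end{prop}

\begin{proof}
We first show that $a(t):=|S\cap\{x_1<t\}|$ satisfies
\begin{equation}\label{eq:sector}
a(t)\le2mt\quad\text{for }0\le t\le1,\qquad a(\tau)=2m\tau.
\end{equation}
Since $m<\sin\alpha$, the cap $D:=B\cap\{x_1\ge\tau\}$ lies in both $S$ and $\Sigma$. Thus $a(\tau)=|S\setminus D|=|\Sigma\setminus D|=2m\tau$. The derivative $a'(t)=2\min\{t\tan\alpha,\sqrt{1-t^2}\}$ exceeds $2m$ exactly when $m\cot\alpha<t<\tau$. So $a(t)-2mt$ is largest at $t=0$ or at $t=\tau$, and it vanishes at both points.

Let $u_1,\dots,u_n$ be the outer unit normals of $P_n$ in cyclic order, so that $u_{j+n/2}=-u_j$. A centrally symmetric polygon is the Minkowski sum of one side from each opposite pair, each centered at the origin. The sides of $P_n$ have length $2\sin\alpha$, whence
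\[
\Phi^\circ_{P_n}(\nu)=\sin\alpha\sum_{j=1}^{n/2}|\nu\cdot u_j^\perp|.
\]
Let $E\subset B$ be open, connected and piecewise smooth, and put $t_j:=\sup_{x\in E}x\cdot u_j$. For $-t_{j+n/2}<s<t_j$, the line $\{x\cdot u_j=s\}$ meets $E$, and so it meets $\partial E$ at least twice. By the area formula, $\int_{\partial E}|\nu_E\cdot u_j^\perp|\,\de\calH^1\ge2(t_j+t_{j+n/2})$. Therefore
\begin{equation}\label{eq:per}
\per_{P_n}(E)\ge2\sin\alpha\sum_{j=1}^nt_j,\quad\text{with equality if $E$ is convex.}
\end{equation}

After a translation we may assume that all $t_j\in[0,1]$. Indeed, let $p$ be the point of the closed convex hull of $E$ nearest to the origin. Then $|x-p|\le|x|$ on $E$, so $E-p$ lies in $B$, and its closed convex hull contains $0$. Now divide $B$ into $n$ copies of $S$ with axes $u_1,\dots,u_n$. By~\eqref{eq:sector} and~\eqref{eq:per},
\[
|E|\le\sum_{j=1}^na(t_j)\le2m\sum_{j=1}^nt_j\le\frac{m}{\sin\alpha}\per_{P_n}(E).
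\]
All three inequalities are equalities for the convex set obtained from $B$ by removing the cap from each sector, for which every $t_j$ equals $\tau$. Proposition~\ref{prop:conn} completes the proof.
\end{proof}

\subsection{Comparison of regular polygons}

\begin{thm}\label{thm:disc}
The sequence $\J_B[P_n]$, $n=4,6,8,\dots$, is strictly increasing and converges to $\J_B[B]$. In particular, the square is the only optimal regular polygon, and $B$ does not minimize $\J_B$.
\end{thm}

\begin{proof}
Convergence follows from Proposition~\ref{prop:cont}. The polar of $P_n$ is a regular $n$-gon circumscribed about $B$, of area $n\tan(\pi/n)$. Hence Proposition~\ref{prop:formula} gives
\[
\J_B[P_n]^2=f(\pi/n),\qquad\text{where}\quad f(\alpha):=\frac{\pi\sin^3\alpha}{\alpha\,m(\alpha)^2\cos\alpha}.
\]
From~\eqref{eq:m} we have $m'=1/(2\tau)$ and $m\ge\alpha/2$. For $0\le y\le m$,
\[
\sqrt{1-y^2}-\tau=\frac{m^2-y^2}{\sqrt{1-y^2}+\tau}\ge\frac{m^2-y^2}{2},
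\]
and integration in $y$ yields $\alpha\ge2m\tau+\frac23m^3\ge2m\tau\,(1+\alpha^2/12)$. Thus
\begin{equation}\label{eq:diff}
\frac{m'}{m}=\frac1{2m\tau}\ge\frac1\alpha+\frac\alpha{12}.
\end{equation}

For $0<\alpha\le\pi/6$ we have $\tan\alpha\le\alpha/\cos\alpha\le2\alpha/\sqrt3$. Also $\cot\alpha\le1/\alpha-\alpha/3$, because the remaining terms of the Laurent series are negative. Together with~\eqref{eq:diff}, this gives
\[
\frac{f'}{f}=3\cot\alpha+\tan\alpha-\frac1\alpha-\frac{2m'}{m}\le\left(\frac2{\sqrt3}-\frac76\right)\alpha<0.
\]
So $\J_B[P_n]$ is strictly increasing for $n\ge6$. To compare $n=4$ with $n=6$, integrate~\eqref{eq:diff} over $[\pi/6,\pi/4]$ and use $5\pi^2>48$:
\begin{align*}
\frac{f(\pi/6)}{f(\pi/4)}=\frac{\sqrt3}{4}\,\frac{m(\pi/4)^2}{m(\pi/6)^2}
&\ge\frac{9\sqrt3}{16}\exp\left(\frac{5\pi^2}{1728}\right)\\
&>\frac{9\sqrt3}{16}\cdot\frac{37}{36}=\sqrt{\frac{4107}{4096}}>1.\qedhere
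\end{align*}
\end{proof}

\section{Final remarks and open questions}

Theorem~\ref{thm:existence} does not identify the minimizers. Two further questions on the disc were raised in~\cite{PS23}.
\begin{itemize}
\item Is $P_n$ optimal among centrally symmetric $n$-gons? For $n\ge6$ it is not. Such polygons can approximate $P_4$, so by Proposition~\ref{prop:cont} and Theorem~\ref{thm:disc} some of them do better than $P_n$.
\item Does the square minimize $\J_B$ in the whole of $\K_2$? We do not settle this conjecture. The proof of Proposition~\ref{prop:formula} divides the disc into congruent sectors, and in this form it applies only to regular polygons.
\end{itemize}

\end{document}
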